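\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\bm{#1}}
\newcommand{\CLM}{\bm{\Psi}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\area}{\operatorname{area}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Existence of Incrementally Stable Closed-Loop Maps for Discrete-Time Lur'e and Related Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The system level approach to nonlinear control relies on incrementally stable solutions of an operator equation for the closed-loop map. We study when such solutions exist for state-feedback plants $x_{t+1}=f(x_t)+Bu_t+w_{t+1}$, with $f$ globally Lipschitz and no bound on the disturbance. A gain-scheduling test on the Jacobians of $f$ is necessary for a Lipschitz solution. We will show that if this test holds and $Df$ is uniformly continuous, then any causal Lipschitz operator with a bounded residual, however large, can be repaired into an exact Lipschitz solution. If $f$ is also asymptotically linear, the test is therefore necessary and sufficient, and a finite-dimensional time-invariant controller suffices. We then classify the scalar nonlinearities $\varphi$ whose derivative has bounded variation: the test is conclusive for all Lur'e plants built from $\varphi$ if and only if $\varphi'$ is continuous and has the same limit at $+\infty$ and $-\infty$. Thus it is conclusive for $\tanh$, but not for saturation, ReLU or softplus, even when all causal controllers are admitted. For piecewise affine plants, and for these Lur'e plants when $\varphi$ has finitely many kinks, we will also show that a Lipschitz solution in one $\ell_p$ space yields a finite-dimensional periodic solution that forgets disturbances exponentially.
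\end{abstract}

\section{Introduction}
\noindent The incremental stability of a \emph{given} smooth feedback loop can be read off its linearizations along trajectories \cite{LS,FS}. Synthesis is harder, because gains designed for the linearizations need not be the derivative of any controller. Existing methods get around this in several ways. Some work with quadratic certificates and special controller structures \cite{Pavlov,SFH}. Control contraction metrics \cite{MS} and incremental LPV synthesis \cite{KTW} integrate the gains along a path to a reference trajectory, which has to be supplied to the controller. In \cite{YWM}, a metric condition is shown to be necessary under a Lyapunov hypothesis, and a dynamic extension realizes non-integrable gains near a given reference. These results do not say which plants can be made incrementally stable with respect to all disturbances at once.

System level synthesis \cite{SLS} turns this question into an equation. Ho \cite{Ho} proved that the closed-loop maps of a nonlinear discrete-time plant are exactly the causal solutions of an operator equation. He also proved that an incrementally stable approximate solution gives a stable loop if its residual has incremental gain below one. Later work constructs solutions for fully actuated polynomial plants \cite{Conger}, optimizes over error bounds for linearizations \cite{Leeman}, and parametrizes stable closed loops \cite{Furieri,Barbara}. The parametrization of contracting and Lipschitz loops in \cite{Barbara} assumes that one such loop is already known.

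In this paper we will address existence, for globally Lipschitz plants with a constant input matrix. The main idea is that only two ranges of scales matter. Very large deviations are handled by any approximate solution with a \emph{bounded} residual. Very small deviations are handled by gain scheduling, if the plant is uniformly $C^1$. The range in between can be crossed by a finite cascade of tracking controllers. For uniformly $C^1$, asymptotically linear plants, this makes a test on the Jacobians necessary and sufficient for global incremental stabilization. No integrability condition or quadratic certificate is needed.

We will then examine the two extreme scales more closely:
\begin{enumerate}
\item For Lur'e plants whose nonlinearity has a derivative of bounded variation, we determine exactly which nonlinearities make the test conclusive. One kink, or unequal slopes at $\pm\infty$, is enough to build a plant that passes the test and defeats every causal controller. The proof converts a non-embedding theorem of Naor and Schechtman \cite{NS} into exponential growth of area in the closed loop.
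\item For a class that contains all continuous piecewise affine plants, we show that finite incremental gain in one $\ell_p$ space can always be upgraded to exponential forgetting, with a finite-dimensional periodic controller.
\end{enumerate}
A short final example concerns inputs that enter nonlinearly. We start by fixing notation.

\section{Preliminaries and Notation}
\noindent Sequences and operators are written in bold, and $x_{0:t}=(x_0,\dots,x_t)$. We use $|\cdot|$ for a norm on a finite-dimensional space, $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the standard ones, and $\|\cdot\|_p$, $1\le p\le\infty$, for the $\ell_p$ norm of a sequence.

\subsection{Closed-Loop Maps}
\noindent Except in Section \ref{sec:planar}, the plant is
\begin{equation}\label{eq:plant}
x_0=w_0,\qquad x_{t+1}=f(x_t)+Bu_t+w_{t+1},
\end{equation}
where $f:\R^n\to\R^n$ is globally Lipschitz and $f(0)=0$. A controller is any family of maps $u_t=K_t(x_{0:t})$. Let $\bs F(\bs x,\bs u)=(0,f(x_0)+Bu_0,f(x_1)+Bu_1,\dots)$. The \emph{residual} of a causal operator $\CLM=(\CLM^x,\CLM^u)$ is
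\[
\bs\Delta[\CLM]=\bs F(\CLM)+\bs I-\CLM^x .
\]
By \cite{Ho}, $\CLM$ is the map $\bs w\mapsto(\bs x,\bs u)$ produced by some controller if and only if $\bs\Delta[\CLM]=0$. We then call $\CLM$ a closed-loop map (CLM). In that case $\CLM^x$ has a causal inverse, and the controller is $\bs K=\CLM^u(\CLM^x)^{-1}$. It can be implemented by recovering $w_t$ from \eqref{eq:plant} and applying $\CLM^u$.

\begin{defn}
A causal operator $\bs A$ is \emph{incrementally finite gain} (i.f.g.) in $\ell_p$, with gain $\gamma$ and bias $\beta$, if
\[
\|\bs A(\bs a)-\bs A(\bs a')\|_p\le\gamma\|\bs a-\bs a'\|_p+\beta
\]
for all $\bs a,\bs a'$. It is \emph{$\ell_p$-Lipschitz} if this holds with $\beta=0$. It \emph{forgets exponentially} if, for some $C$ and $0<\mu<1$,
\[
|A_t(a_{0:t})-A_t(a'_{0:t})|\le C\sum_{s\le t}\mu^{t-s}|a_s-a'_s| .
\]
\end{defn}
\noindent By causality, an i.f.g.\ bound for inputs in $\ell_p$ holds on every finite horizon, and hence for all inputs. Exponential forgetting is preserved by composition and implies the $\ell_p$-Lipschitz property for every $p$. We call an operator \emph{finite-dimensional} if it is realized by a locally Lipschitz recursion with a finite-dimensional state. Such a recursion may be time-invariant or periodic.

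\subsection{Small and Large Scales}
\begin{defn}
A map $f$ is \emph{uniformly $C^1$} if $Df$ exists everywhere and is bounded and uniformly continuous. It is \emph{asymptotically homogeneous} if there is a positively homogeneous Lipschitz map $f_\infty$ such that, for every $\epsilon>0$, the difference $f-f_\infty$ is the sum of an $\epsilon$-Lipschitz map and a bounded map. It is \emph{asymptotically linear} if $f_\infty$ is linear.
\end{defn}
\noindent In the last two cases $f(rx)/r\to f_\infty(x)$ as $r\to\infty$. Closed-loop maps pass to such limits:

\begin{lem}\label{lem:scale}
Let $r_k>0$ and suppose that $f(r_kx)/r_k\to g(x)$ for all $x$. If the plant $f$ has an i.f.g.\ CLM in $\ell_p$ with constants $(\gamma,\beta)$, and $\beta/r_k\to0$, then the plant $g$ has an $\ell_p$-Lipschitz CLM with gain $\gamma$.
\end{lem}
\begin{proof}
Let $\bs w^\circ=(\CLM^x)^{-1}(\bs 0)$. Then $\CLM(\bs w^\circ+\cdot)-\CLM(\bs w^\circ)$ is again a CLM, so we may assume $\CLM(\bs 0)=\bs 0$. The operator $\CLM(r_k\,\cdot)/r_k$ is a CLM of $f(r_k\,\cdot)/r_k$ with constants $(\gamma,\beta/r_k)$, and its components are pointwise bounded in $k$. Take their limits along a free ultrafilter. Causality and the gain bound persist. So does \eqref{eq:plant}, because the rescaled plants have a common Lipschitz constant.
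\end{proof}

\section{Closed-Loop Maps and Linearizations}
\noindent Since the disturbance can place the state anywhere, any sequence of Jacobians can occur along a trajectory. This leads to the usual stabilizability condition for linear systems with a measured, arbitrarily varying parameter \cite{BMS}. Given a norm on $\R^n$, write
\[
[y]=\min_\nu|y+B\nu| .
\]
\begin{defn}[Linear Test]
The plant passes the \emph{linear test} with rate $\lambda\in(0,1)$ if there is a norm such that
\begin{equation}\label{eq:test}
[Df(x)\delta]\le\lambda|\delta|\quad\text{for almost all $x$ and all $\delta$.}
\end{equation}
\end{defn}
\noindent Equivalently, $[f(x)-f(z)]\le\lambda|x-z|$ for all $x$ and $z$.

\begin{prop}\label{prop:nec}
If the plant has an $\ell_p$-Lipschitz CLM for some $p$, then it passes the linear test.
\end{prop}
\begin{proof}
See Appendix \ref{app:nec}.
\end{proof}

\noindent If the norm in \eqref{eq:test} is Euclidean, the feedback $u=-B^\dagger f(x)$ makes the closed loop a contraction. For other norms the minimizing $\nu$ is in general not linear in $y$, and this argument fails. What remains is the following form of the polyhedral construction in \cite{BMS}.

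\begin{lem}\label{lem:lift}
Suppose the linear test holds. After changing the norm and the rate $\lambda<1$, there are a surjective matrix $X$ with columns $X_j$ of norm one, and Lipschitz maps $s$ and $\sigma$, such that
\[
Xs(y)=y+B\sigma(y),\qquad |s(y)|_1\le[y].
\]
\end{lem}
\begin{proof}
Approximate the unit ball by a symmetric polytope, and let the columns of $X$ be its vertices. The unit ball of $\R^n/\ran B$ is then a polytope, and each of its vertices is the image of some $X_j$. Triangulate its boundary without new vertices. Send each vertex to the corresponding $j$th unit vector, and extend linearly on the cone over each simplex. This defines $s$ (take $s=0$ if the quotient is trivial). Put $\sigma(y)=B^\dagger(Xs(y)-y)$.
\end{proof}

\noindent We will use the lemma in two ways. First, the input $u=v+\sigma(f(x)-f(z))$ tracks a reference $(z,v)$:
\begin{equation}\label{eq:track}
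|f(x)+Bu-f(z)-Bv|\le\lambda|x-z| .
\end{equation}
Second, let $P(A)$ and $U(A)$ have the columns $s(AX_j)$ and $\sigma(AX_j)$. They are Lipschitz in $A$. For $A$ in the closed convex hull of the Jacobians,
\begin{equation}\label{eq:sched}
AX+BU(A)=XP(A),\qquad |P(A)|_1\le\lambda .
\end{equation}
So every linearization along a trajectory has exponentially decaying linear CLMs that depend causally on the trajectory.

\section{Existence of Stable Closed-Loop Maps}
\noindent We first isolate what is needed at small scales.

\begin{defn}
A \emph{corrector} is a causal operator $(\bs z,\bs e)\mapsto(\bs\delta,\bs\nu)$ that is defined for all $\bs z$ and all $\|\bs e\|_\infty\le\epsilon$, for some $\epsilon>0$, forgets exponentially, and satisfies $\delta_0=e_0$ and
\begin{equation}\label{eq:err}
\delta_{t+1}=f(z_t+\delta_t)-f(z_t)+B\nu_t+e_{t+1}.
\end{equation}
\end{defn}

\noindent The next lemma crosses the intermediate scales. It uses an iteration of Lyusternik--Graves type. Each step shrinks the residual but may increase the incremental gain, so it is essential that we stop after finitely many steps.

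\begin{lem}[Repair]\label{lem:repair}
Suppose the plant passes the linear test and has a corrector. Let $\tilde\CLM$ be causal and $\ell_p$-Lipschitz with gain $\gamma$, and let $\|\bs\Delta[\tilde\CLM](\bs w)\|_\infty\le M$ for all $\bs w$. Then there is an $\ell_p$-Lipschitz CLM with gain at most
\begin{equation}\label{eq:gain}
c\,(1+\gamma)(1+M)^a ,
\end{equation}
where $c$ and $a$ do not depend on $\tilde\CLM$ or $p$. The CLM forgets exponentially if $\tilde\CLM$ does. It is finite-dimensional and time-invariant (or periodic) if both $\tilde\CLM$ and the corrector are.
\end{lem}
\begin{proof}
Let $(\bs z,\bs v)=\tilde\CLM(\bs w)$, with residual $\bs e$. Define a new approximate solution by
\[
z'_t=z_t+e_t,\qquad v'_t=v_t+\sigma\big(f(z'_t)-f(z_t)\big).
\]
Then $z'_0=w_0$ and $z'_{t+1}=f(z_t)+Bv_t+w_{t+1}$. Hence the new residual is $e'_0=0$ and
\[
e'_{t+1}=f(z'_t)+Bv'_t-f(z_t)-Bv_t .
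\]
By \eqref{eq:track}, $|e'_{t+1}|\le\lambda|e_t|$. The map $(\bs z,\bs v,\bs e)\mapsto(\bs z',\bs v',\bs e')$ consists of fixed Lipschitz maps and one delay, so its gain in every $\ell_p$ is at most a constant $\Lambda\ge1$.

Apply it $k$ times, where $k\ge0$ is the least integer with $\lambda^kM\le\epsilon$. Feed the resulting $(\bs z,\bs e)$ to the corrector. By \eqref{eq:err}, $(\bs z+\bs\delta,\bs v+\bs\nu)$ satisfies \eqref{eq:plant}. All claims follow from this cascade structure, with $a=\log\Lambda/\log(1/\lambda)$.
\end{proof}

\noindent For uniformly $C^1$ plants, \eqref{eq:sched} supplies a corrector. This gives our first main result.

\begin{thm}\label{thm:repair}
Let $f$ be uniformly $C^1$ and fix $p$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is an $\ell_p$-Lipschitz CLM.
\item[(ii)] The linear test holds, and some causal $\ell_p$-Lipschitz operator has a uniformly bounded residual.
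\end{enumerate}
Under (ii), the gain can be bounded as in \eqref{eq:gain}. For $p=\infty$, both statements are also equivalent to:
\begin{enumerate}
\item[(iii)] The linear test holds, and there is an i.f.g.\ CLM in $\ell_\infty$ with some bias.
\end{enumerate}
\end{thm}

\noindent Compared with the small-gain condition of \cite{Ho}, neither the size nor the incremental gain of the residual has to be small. In particular, a linear design for the behavior of the plant at infinity is accurate enough:

\begin{thm}\label{thm:linear}
Let $f$ be uniformly $C^1$ and asymptotically linear. The following are equivalent.
\begin{enumerate}
\item[(i)] There is an $\ell_p$-Lipschitz CLM for some $p$.
\item[(ii)] The linear test holds.
\item[(iii)] There is a finite-dimensional time-invariant CLM that forgets exponentially.
\end{enumerate}
\end{thm}
\begin{proof}[Proof of Theorems \ref{thm:repair} and \ref{thm:linear}]
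See Appendix \ref{app:smooth}.
\end{proof}

\noindent If $f$ has kinks, or is not linear at infinity, the linear test is no longer sufficient, as we will see below. Nevertheless, existence still does not depend on $p$, and infinite-dimensional controllers are still unnecessary.

\begin{thm}\label{thm:kinks}
Let $f$ be asymptotically homogeneous. Suppose $f=f_1+f_2$, where $f_1$ is continuous and piecewise affine with finitely many pieces and $f_2$ is uniformly $C^1$. If there is an $\ell_p$-Lipschitz CLM for one $p$, then there is a finite-dimensional periodic CLM that forgets exponentially.
\end{thm}
\begin{proof}
See Appendix \ref{app:kinks}.
\end{proof}

\begin{rem}
Every continuous piecewise affine $f$ with finitely many pieces satisfies these assumptions. Each coordinate of $f$ is a difference of two maxima of affine functions, and dropping their constant terms gives $f_\infty$.
\end{rem}

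\section{Applications to Nonlinear Controller Synthesis}
\subsection{A Classification of Lur'e Nonlinearities}
\noindent Let $\varphi:\R\to\R$ be Lipschitz, and suppose that $\varphi'$ has a representative of bounded variation. The \emph{jump} of $\varphi'$ at $a\in\R$ is $\varphi'(a+)-\varphi'(a-)$, and its jump at $\infty$ is $\varphi'(+\infty)-\varphi'(-\infty)$. A \emph{Lur'e plant built from $\varphi$} is a plant \eqref{eq:plant} with
\begin{equation}\label{eq:lure}
f(x)=Ax+W\big(\varphi(Cx+b)-\varphi(b)\big),
\end{equation}
where $\varphi$ acts entrywise and all dimensions are arbitrary.

\begin{thm}\label{thm:class}
For such a $\varphi$, the following are equivalent.
\begin{enumerate}
\item[(i)] All jumps of $\varphi'$ on $\R\cup\{\infty\}$ vanish.
\item[(ii)] Every Lur'e plant built from $\varphi$ that passes the linear test has a finite-dimensional time-invariant CLM that forgets exponentially.
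\item[(iii)] Every Lur'e plant built from $\varphi$ that passes the linear test has an $\ell_p$-Lipschitz CLM for some $p$.
\end{enumerate}
\end{thm}

\noindent The difficult implication is (iii)$\Rightarrow$(i). We will prove it with one set of matrices for all nonlinearities at once.

\begin{thm}\label{thm:weights}
For every $\lambda\in(0,1)$ and $V\ge1$ there are matrices $B,W,C$ with the following properties. Let $\varphi'$ have total variation at most $V$, let $a\in\R$, and take $A=0$ and $b=(a,\dots,a)$ in \eqref{eq:lure}.
\begin{enumerate}
\item[(a)] The plant passes the linear test with rate $\lambda$.
\item[(b)] If the jump of $\varphi'$ at $a$ has magnitude at least one, there is no $\ell_p$-Lipschitz CLM for any $p$.
\item[(c)] If the jump of $\varphi'$ at $\infty$ has magnitude at least one, there is no i.f.g.\ CLM for any $p$ and any bias.
\end{enumerate}
\end{thm}
\begin{proof}
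See Appendix \ref{app:weights}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Under (i), $\varphi'$ is uniformly continuous and has a common limit $\alpha$ at $\pm\infty$. For every $\epsilon$, the function $\varphi'-\alpha$ is the sum of a function bounded by $\epsilon$ and a bounded function of compact support. So \eqref{eq:lure} is uniformly $C^1$ and asymptotically linear, and Theorem \ref{thm:linear} gives (ii). Clearly (ii) implies (iii). If (i) fails, some multiple of $\varphi'$ has a jump of magnitude one. Apply Theorem \ref{thm:weights} and absorb the factor into $W$.
\end{proof}

\begin{rem}
Take $V=2$ and $a=1$. With the unit saturation, no controller achieves a Lipschitz closed loop. If the corners are rounded, however slightly, so that $\varphi$ is $C^1$ and $\varphi'$ still has variation $2$, a finite-dimensional controller achieves exponential forgetting.
\end{rem}
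\begin{rem}
ReLU and softplus fall under (c). For these plants no operator meets the hypotheses of the robust stability theorem in \cite{Ho}. Indeed, if $\CLM$ is i.f.g.\ and its residual $\bs\Delta$ is strictly causal with incremental gain below one, then $\CLM(\bs I-\bs\Delta)^{-1}$ is an i.f.g.\ CLM.
\end{rem}
\begin{rem}
If $\varphi'$ has finitely many nonzero jumps, then \eqref{eq:lure} satisfies the assumptions of Theorem \ref{thm:kinks}. To see this, split off a multiple of $|s-a|$ at each kink $a$, and use the slopes $\varphi'(\pm\infty)$ to define $f_\infty$.
\end{rem}

\subsection{Inputs That Enter Nonlinearly}\label{sec:planar}
\noindent For \eqref{eq:plant}, a Euclidean certificate in the linear test always gives a contracting loop. This is false for the more general plants $x_{t+1}=f(x_t,u_t)+w_{t+1}$, already with two states and one input.

\begin{prop}
For every $\lambda>0$ there are a smooth, globally Lipschitz $f:\R^2\times\R\to\R^2$ and a smooth bounded gain $K(x)$ with $|\partial_xf+\partial_uf\,K|_2\le\lambda$ everywhere, such that there is no i.f.g.\ CLM for any $p$ and any bias.
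\end{prop}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Take $R\ge\max\{4,3/\lambda\}$, an integer $N>R$, and a smooth $\theta$ supported in $(\frac12,\frac32)$ with $\theta(1)=1$ and $|\theta'|\le3$. Let
\[
f(x,u)=\sum_{k\ge1}R^{k-1}\theta(|x|/R^k)\,e^{iN(\arg x+u/R^k)}.
\]
The terms are supported on separated annuli and have uniformly bounded derivatives. On the $k$th annulus put $K=-R^k\,d\arg x$, and cut it off smoothly in the gaps. This gain keeps the phase constant to first order, so $|\partial_xf+\partial_uf\,K|_2\le3/R$.

Suppose an i.f.g.\ CLM exists. Rescale it by $r_j=R^j$ and pass to the limit as in Lemma \ref{lem:scale}. No recentering is needed, since $r_j\to\infty$. We obtain a Lipschitz CLM for the plant in which the sum runs over all $k\in\mathbb Z$. Apply $\bs w=(e^{i\vartheta},0,0,\dots)$. Then $x_t=R^{-t}e^{i\vartheta_t}$, where $\vartheta_{t+1}=N(\vartheta_t+R^tu_t)$. Each $u_t$ is a continuous periodic function of $\vartheta$, so the loop $\vartheta\mapsto x_t$ winds $N^t$ times around the origin. Its length is at least $2\pi(N/R)^t$, which contradicts the Lipschitz bound.
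\end{proof}

\section{Future Work and Outlook}
\noindent Several questions remain open. For an individual plant with kinks, Theorem \ref{thm:kinks} narrows the search to finite-dimensional controllers, but we have no explicit test to replace \eqref{eq:test}. The plants in Theorem \ref{thm:weights} use very many copies of $\varphi$, and we do not know whether one copy can suffice. We make no claim that the gain \eqref{eq:gain} is optimal. Finally, all of our existence results assume exact state measurements.

\section{Conclusion}
\noindent For Lipschitz plants with a constant input matrix, we have established three facts. 1.~If the plant is uniformly $C^1$ and passes the linear test, a Lipschitz approximate solution of the CLM equation needs only a bounded residual to be made exact. 2.~Among nonlinearities whose derivative has bounded variation, linearizations decide incremental stabilizability of all Lur'e plants exactly when that derivative is continuous on $\R\cup\{\infty\}$. 3.~For piecewise affine plants, and for these Lur'e plants with finitely many kinks, a Lipschitz CLM exists only if a finite-dimensional, exponentially forgetting one does.

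\onecolumn
\appendices

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}
\noindent Let $\CLM$ have gain $\gamma>1$. Let $\mathcal A$ be the set of Jacobians of $f$ at its points of differentiability, and for each $A\in\mathcal A$ fix a point $x(A)$ with $Df(x(A))=A$. Given a sequence $(A_t)$ in $\mathcal A$, let $\bs w$ be the disturbance for which $\CLM^x(\bs w)=(x(A_t))_t$. For $\bs d\in\ell_p$, define $(\bs\delta,\bs\nu)$ as the componentwise limit of $k\,(\CLM(\bs w+\bs d/k)-\CLM(\bs w))$ along a fixed free ultrafilter. Then
\[
\delta_0=d_0,\qquad \delta_{t+1}=A_t\delta_t+B\nu_t+d_{t+1},\qquad \|\bs\delta\|_p\le\gamma\|\bs d\|_p ,
\]
and $\nu_t$ depends only on $A_{0:t}$ and $d_{0:t}$. The rest consists of two standard converse Lyapunov arguments.

\emph{Case $p<\infty$.} Consider $\delta_{t+1}=A_t\delta_t+B\nu_t$ with $\delta_0=\delta$. Let $V(\delta)$ be the infimum, over policies $\nu_t(A_{0:t})$, of $\sup_{(A_t)}\|\bs\delta\|_p$. Policies can be added and scaled, and $|\delta|\le V(\delta)\le\gamma|\delta|$, so $V$ is a norm. Once $A_0=A$ is fixed, the tail of a policy is again a policy. Hence
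\[
\min_\nu V(A\delta+B\nu)^p\le V(\delta)^p-|\delta|^p\le(1-\gamma^{-p})V(\delta)^p .
\]

\emph{Case $p=\infty$.} Let $S$ be the set of all values $\delta_t$ obtained above with $\|\bs d\|_\infty\le1$. It contains the unit ball and lies in the ball of radius $\gamma$. Let $V$ be the norm whose unit ball is the closed convex hull of $S\cup-S$, so that $V\ge|\cdot|/\gamma$. The value $\delta_t$ does not depend on $A_t$, and $\nu_t$ does not depend on $d_{t+1}$. So for all $\delta\in S$ and $A\in\mathcal A$ there is a point $y=A\delta+B\nu$ with $y+d\in S$ whenever $|d|\le1$. If $y\ne0$, the choice $d=y/|y|$ gives $V(y)\le1-1/\gamma$. The seminorm $\delta\mapsto\min_\nu V(A\delta+B\nu)$ is therefore at most $1-1/\gamma$ on $S$, and hence on the unit ball of $V$. \qed

\section{Proofs of Theorems \ref{thm:repair} and \ref{thm:linear}}\label{app:smooth}
\begin{lem}\label{lem:corr}
A uniformly $C^1$ plant that passes the linear test has a finite-dimensional time-invariant corrector.
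\end{lem}
\begin{proof}
Let $Y$ be a right inverse of $X$, and let $\hat A$ be a mollification of $Df$. It is bounded and Lipschitz, its values satisfy \eqref{eq:sched}, and it can be taken uniformly as close to $Df$ as we wish. Define
\[
\Gamma(z,\eta)=P(\hat A(z))\eta+Y\big(f(z+X\eta)-f(z)-\hat A(z)X\eta\big),
\]
\[
\eta_0=Ye_0,\qquad \eta_{t+1}=\Gamma(z_t,\eta_t)+Ye_{t+1},\qquad \delta_t=X\eta_t,\qquad \nu_t=U(\hat A(z_t))\eta_t .
\]
Multiplying the recursion by $X$ and using \eqref{eq:sched} gives \eqref{eq:err}.

Fix $\mu\in(\lambda,1)$. We have $\partial_\eta\Gamma=P(\hat A(z))+Y(Df(z+X\eta)-\hat A(z))X$. By uniform continuity we can choose $\hat A$ and $r>0$ so that $\Gamma(z,\cdot)$ is $\mu$-Lipschitz on the ball $|\eta|_1\le r$, for every $z$. Since $\Gamma(z,0)=0$, the state $\eta_t$ stays in this ball if $|Ye_t|_1\le(1-\mu)r$ for all $t$. On the ball, $\Gamma$ and the output maps are Lipschitz in $(z,\eta)$. Two solutions thus satisfy
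\[
|\eta_{t+1}-\eta'_{t+1}|_1\le\mu|\eta_t-\eta'_t|_1+c\,|z_t-z'_t|+c\,|e_{t+1}-e'_{t+1}| ,
\]
which gives exponential forgetting.
\end{proof}

\subsection{Proof of Theorem \ref{thm:repair}}
\noindent By Proposition \ref{prop:nec}, (i) implies (ii), and also (iii) when $p=\infty$. Lemmas \ref{lem:corr} and \ref{lem:repair} show that (ii) implies (i), with the bound \eqref{eq:gain}.

Now assume (iii), using the maximum norm on the outputs. Replace each scalar coordinate $\psi$ of each component $\Psi_t$ by its inf-convolution
\[
\tilde\psi(w_{0:t})=\inf_{w'_{0:t}}\Big(\psi(w'_{0:t})+\gamma\max_{s\le t}|w_s-w'_s|\Big).
\]
Then $\tilde\psi$ is $\gamma$-Lipschitz and $\psi-\beta\le\tilde\psi\le\psi$. The resulting operator is causal, $\ell_\infty$-Lipschitz and at bounded distance from a CLM. Its residual is bounded because $f$ is Lipschitz. This is (ii). \qed

\subsection{Proof of Theorem \ref{thm:linear}}
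\noindent Only (ii)$\Rightarrow$(iii) remains. Write $f_\infty(x)=A_\infty x$. Letting $r\to\infty$ in $[f(r\delta)]/r\le\lambda|\delta|$ gives $[A_\infty\delta]\le\lambda|\delta|$. So every state of the linear system $(A_\infty,B)$ can be steered to zero asymptotically. Hence there is a matrix $K$ such that $A_\infty+BK$ is a contraction in some norm.

Write $f=f_\infty+h+b$, where $b$ is bounded, $h(0)=0$, and $\Lip h$ is so small that $A_\infty+BK+h$ is still a contraction. The recursion
\[
z_0=w_0,\qquad z_{t+1}=(A_\infty+BK)z_t+h(z_t)+w_{t+1},\qquad v_t=Kz_t
\]
forgets exponentially. Its residual is $e_0=0$, $e_{t+1}=b(z_t)$, which is bounded. Lemmas \ref{lem:corr} and \ref{lem:repair} give (iii). \qed

\section{Proof of Theorem \ref{thm:kinks}}\label{app:kinks}
\noindent We will use the classical device of exponential weighting. It requires a plant that commutes with dilations. This holds for $f_\infty$. By the next lemma, it also holds for $f_1$ at small scales, provided that we move the base point.

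\begin{lem}\label{lem:dilate}
For all $\Lambda\ge1$ and $\tau>0$ there are $\epsilon>0$ and a Lipschitz map $D:\R^n\to\R^n$ with $|D(z)-z|\le\tau$ and
\begin{equation}\label{eq:dilate}
f_1(D(z)+\Lambda\delta)-f_1(D(z))=\Lambda\big(f_1(z+\delta)-f_1(z)\big)\qquad\text{for all $z$ and all $|\delta|\le\epsilon$.}
\end{equation}
\end{lem}
\begin{proof}
Choose $1$-Lipschitz affine functions $a_1,\dots,a_m$ such that $f_1$ is affine on each set where their signs are constant. Say that $z'$ \emph{matches} $z$ if, for every $j$,
\[
a_j(z')=\Lambda a_j(z)\ \text{ when }|a_j(z)|\le\epsilon,\qquad \sgn(a_j(z))\,a_j(z')>\Lambda\epsilon\ \text{ when }|a_j(z)|>\epsilon .
\]
The points that match $z$ form a convex set. If $z'$ matches $z$, then $z'+\Lambda\delta$ and $z+\delta$ have the same sign pattern for all $|\delta|\le\epsilon$. Integrating along segments then gives \eqref{eq:dilate} with $D(z)=z'$. It remains to choose a matching point in a Lipschitz way.

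There are $c\ge1$ and $\bar s>0$ with the following property. If $|a_j(z)|\le s\le\bar s$ for all $j$ in an index set $J$, then these $a_j$ have a common zero, and the orthogonal projection $\pi_J$ onto their common zero set satisfies $|z-\pi_Jz|\le cs$. (For empty $J$, $\pi_J$ is the identity.) Put $s_k=(6c\Lambda)^k\epsilon$, with $\epsilon$ so small that $s_{m+1}\le\min\{\bar s,\tau\}$. For $0\le k\le m$ define
\[
O_{J,k}=\{z:\ |a_j(z)|<2s_k\text{ for }j\in J,\quad |a_j(z)|>s_{k+1}/2\text{ for }j\notin J\}.
\]
For every $z$, one of the $m+1$ intervals $(s_k,s_{k+1})$ contains none of the numbers $|a_j(z)|$. So the open $\epsilon$-ball about $z$ lies in some $O_{J,k}$. This finite cover therefore has a Lipschitz partition of unity.

For $z\in O_{J,k}$, let $z'=z+(\Lambda-1)(z-\pi_Jz)$. Then $|z'-z|\le2c\Lambda s_k\le\tau$, and $z'$ matches $z$. Indeed, $a_j(z')=\Lambda a_j(z)$ for $j\in J$. For $j\notin J$ we have $|a_j(z)|>\epsilon$ and $\sgn(a_j(z))a_j(z')>s_{k+1}/2-2c\Lambda s_k\ge\Lambda\epsilon$. Let $D(z)$ be the average of these points with respect to the partition of unity. The displacements $z'-z$ are affine in $z$ and bounded on the sets $O_{J,k}$, so $D$ is Lipschitz.
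\end{proof}

\subsection{A Weighted Estimate}
\noindent Let the given CLM have gain $\gamma\ge1$, and let $L\ge1$ be a Lipschitz constant of $f$, and hence of $f_\infty$. By Lemma \ref{lem:scale}, $f_\infty$ also has a CLM with gain $\gamma$. Put $\rho=1+1/(4\gamma L)$ and choose $N$ with $2\gamma\rho^{-N}\le\frac12$.

Let $g$ be either $f$ or $f_\infty$, and let $\bs K$ be the controller of its CLM. Each $K_t$ is Lipschitz, since $w_{0:t}$ is recovered from $x_{0:t}$ in finitely many Lipschitz steps. Suppose that $\bs y$ and $\bs y'$ both satisfy
\begin{equation}\label{eq:weighted}
y_{t+1}=\rho\,(g+h_t)(y_t)+BK_t(y_{0:t})+b_t,\qquad 0\le t<N,
\end{equation}
with the same vectors $b_t$, where $h_t$ is $1/(8\gamma)$-Lipschitz on a set containing $y_t$ and $y'_t$. They are closed-loop trajectories of $g$ whose disturbances at time $t+1$ differ by at most $|y_t-y'_t|/(2\gamma)$. On the horizon $[0,N]$ we get $\|\bs y-\bs y'\|_p\le\gamma|y_0-y'_0|+\frac12\|\bs y-\bs y'\|_p$, and so
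\begin{equation}\label{eq:half}
\rho^{-N}|y_N-y'_N|\le\tfrac12|y_0-y'_0| .
\end{equation}

\subsection{Large Scales}
\noindent Take $g=f_\infty$. Choose $h$ with $h(0)=0$ and $\Lip h\le1/(8\gamma)$ such that $f-f_\infty-h$ is bounded. Control the plant $f_\infty+h$ by $u_t=\rho^{-t-1}K_t(y_{0:t})$, where $y_t=\rho^tx_t$. Then \eqref{eq:weighted} holds with $h_t(y)=\rho^th(\rho^{-t}y)$. By \eqref{eq:half}, $x_N$ is $\frac12$-Lipschitz in $x_0$. All signals on the block are Lipschitz in $(x_0,w_{1:N})$.

Restarting this controller every $N$ steps therefore gives a finite-dimensional periodic operator $\tilde\CLM$ that forgets exponentially. Its residual for the plant $f$ is bounded.

\subsection{Small Scales}
\noindent Take $g=f$. For $0\le t\le N$, let $D_t$ be the map of Lemma \ref{lem:dilate} for $\Lambda=\rho^t$, and let $\epsilon$ be admissible for all of them. In \eqref{eq:err}, use the input
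\[
\nu_t=\rho^{-t-1}\big(K_t(y_{0:t})-K_t(z'_{0:t})\big),\qquad z'_t=D_t(z_t),\qquad y_t=z'_t+\rho^t\delta_t .
\]
Define $h_t$ by $(f+h_t)(z'_t+\rho^t\delta)=\rho^t(f(z_t+\delta)-f(z_t))$. Then \eqref{eq:weighted} holds with $b_t=z'_{t+1}-BK_t(z'_{0:t})+\rho^{t+1}e_{t+1}$. For $|\delta|\le\epsilon$, the contribution of $f_1$ to $h_t$ is constant, by \eqref{eq:dilate}. The contribution of $f_2$ has derivative $Df_2(z_t+\delta)-Df_2(z'_t+\rho^t\delta)$. Its norm is at most $1/(8\gamma)$ once $\tau$, and then $\epsilon$, are small enough.

The states $\delta_0,\dots,\delta_N$ are $C$-Lipschitz functions of $(\delta_0,z_{0:N},e_{1:N})$ in the maximum norm, for some $C\ge1$, and the inputs are Lipschitz too. They vanish when $\delta_0$ and $e_{1:N}$ vanish. Let $|\delta_0|\le\epsilon/C$ and $\|\bs e\|_\infty\le\epsilon/(2C^2)$. Then $|\delta_t|\le\epsilon$ on the block, so by \eqref{eq:half} $\delta_N$ is $\frac12$-Lipschitz in $\delta_0$. Consequently $|\delta_N|\le\frac12|\delta_0|+C\|\bs e\|_\infty\le\epsilon/C$. Restarting every $N$ steps thus gives a finite-dimensional periodic corrector.

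The linear test holds by Proposition \ref{prop:nec}, and Lemma \ref{lem:repair} completes the proof. \qed

\section{Proof of Theorem \ref{thm:weights}}\label{app:weights}
\noindent Given a two-parameter family of trajectories, the plant determines the next state modulo $\ran B$, and the controller chooses a lifting of it. We will construct a plant for which the disturbance can force every Lipschitz lifting to expand area somewhere.

\subsection{A Map Without Good Liftings}
\begin{lem}\label{lem:nolift}
For every $\Lambda$ there are integers $k,d$ and a smooth map $g:\R^2\to\R^d$, with $g(0)=0$ and $|g(q)-g(q')|_\infty\le2|q-q'|_\infty$, that has the following property. Let $Q$ be the $d\times2^d$ matrix whose columns are all the sign vectors. If $\xi:[0,k]^2\to\R^{2^d}$ is Lipschitz and $Q\xi-g$ is constant, then $\max\{|\partial_1\xi|_1,|\partial_2\xi|_1\}>\Lambda$ on a set of positive measure.
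\end{lem}
\begin{proof}
For a signed measure $\mu$ of mass zero on $\{0,\dots,k\}^2$, let $\tau(\mu)$ be the maximum of $\int\phi\,d\mu$ over functions $\phi$ that are $1$-Lipschitz for $|\cdot|_\infty$. By Kantorovich duality, $\tau(\mu_1-\mu_2)$ is the transportation distance between probability measures $\mu_1,\mu_2$. Naor and Schechtman \cite[Theorem 1.1]{NS}, building on a theorem of Kislyakov, proved that every embedding of this metric space into $L_1$ has distortion at least $c\sqrt{\log k}$, with $c>0$ universal. (Their Euclidean ground metric changes only $c$.) Choose $k$ with $c\sqrt{\log k}>2\Lambda$.

If $\tau(\mu)=1$, then extending, mollifying and doubling a maximizer gives a smooth $2$-Lipschitz function with integral greater than one. We may normalize it to vanish at $0$. By compactness, finitely many such functions $g_1,\dots,g_d$ satisfy $|\int g\,d\mu|_\infty\ge\tau(\mu)$ for all $\mu$. For $\xi$ as in the statement,
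\[
\tau(\mu)\le\Big|Q\int\xi\,d\mu\Big|_\infty\le\Big|\int\xi\,d\mu\Big|_1\le\Lip(\xi)\,\tau(\mu).
\]
So integration of $\xi$ is an embedding with distortion at most $\Lip(\xi)$. Hence $\Lip(\xi)>2\Lambda$, and the claim follows.
\end{proof}

\subsection{A Homogeneous Plant}
\noindent Put $\epsilon=\lambda/(32V)$ and apply Lemma \ref{lem:nolift} with $\Lambda=1+8/\epsilon^2$. Let $Z=\R^{2^d}\times\R^2$, with norm $|(e,q)|=\max\{|e|_1,|q|_\infty\}$. The state space is $Z\times\R$, and we identify $Z$ with $Z\times\{0\}$. Choose $B$ with range $\ker Q\times\{0\}\subset Z$. Since $Q$ maps the $|\cdot|_1$ unit ball onto the $|\cdot|_\infty$ unit ball, $[(e,q)]=\max\{|Qe|_\infty,|q|_\infty\}$. The smooth map
\[
G(q)=(Q^\dagger g(q),\,q)\in Z
\]
therefore satisfies $G(0)=0$ and $[G(q)-G(q')]\le2|q-q'|_\infty$.

For a linear map $S:\R^2\to Z$, let $\area(S)$ be the maximum of $|\det PS|$ over linear maps $P:Z\to(\R^2,|\cdot|_\infty)$ of norm at most one. Then $\area(ST)=\area(S)|\det T|$, and $\area(S)$ is at most twice the product of the norms of the columns of $S$. For $S$ of rank two, the ratio $|\det PS|/\area(S)$ depends only on the plane $\ran S$. The set of planes is compact. So there are finitely many such maps $P_i$ with
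\begin{equation}\label{eq:net}
\max_i|\det P_iS|\ge\tfrac12\area(S)\qquad\text{for all }S .
\end{equation}

Choose points $z_i\in Z$ at mutual distance at least $15k$. Choose a smooth $(1/k)$-Lipschitz function $\theta:Z\to[0,1]$ that equals $1$ for $|z|\le4k$ and $0$ for $|z|\ge7k$. Define
\[
F_1(z)=\epsilon\sum_i\theta(z-z_i)\,G(P_i(z-z_i)),\qquad F(z,\omega)=|\omega|\,F_1(z/\omega),\qquad F(z,0)=0 .
\]
The summands have disjoint supports, and $[DF_1(z)\delta]\le\epsilon(2+14)|\delta|$. Since $F_1$ has compact support, the even, positively homogeneous map $F$ is Lipschitz and is smooth away from the origin. Give the state space the norm $|z|+c_0|\omega|$. For $c_0$ large,
\begin{equation}\label{eq:Frate}
[DF(x)\delta]\le16\epsilon|\delta|\qquad\text{for all $x\ne0$ and all $\delta$.}
\end{equation}

\subsection{The Matrices $W$ and $C$, and Proof of (a)}
\noindent Every smooth even function on the Euclidean unit sphere is the cosine transform of a continuous function \cite[Section 3.5]{Schneider}. Hence there is a continuous $Z$-valued function $\alpha$ on the sphere with
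\[
F(x)=\int|c\cdot x|\,\alpha(c)\,dc,\qquad DF(x)=\int\sgn(c\cdot x)\,\alpha(c)c^{\top}dc\quad(x\neq0).
\]
Let $\eta=1/L$ for a large integer $L$. Partition the sphere into finitely many measurable cells $\Omega_j$ of diameter less than $\eta$, pick $c_j\in\Omega_j$, and put $\alpha_j=\int_{\Omega_j}\alpha$. For a Lipschitz function $\psi:\R\to\R$, define
\[
f_\psi(x)=\sum_j\alpha_j\,\psi(c_j\cdot x).
\]
Suppose that $\psi'$ is odd, that $|\psi'|\le V$, and that
\begin{equation}\label{eq:slow}
|\psi'(s')-\psi'(s)|\le V\eta\qquad\text{whenever }0<\eta s\le s'\le s .
\end{equation}
We claim that, for almost every $x$,
\begin{equation}\label{eq:approx}
\big|Df_\psi(x)-\psi'(|x|_2)\,DF(x)\big|\le\kappa V\eta ,
\end{equation}
where $\kappa$ depends only on $\alpha$ and the norm. On a cell with $|c_j\cdot x|\ge\eta|x|_2$, the sign of $c\cdot x$ is constant. By \eqref{eq:slow}, $\psi'(c_j\cdot x)c_j$ then differs from $\psi'(|x|_2)\sgn(c\cdot x)c$ by at most $2V\eta$ in Euclidean norm. On the other cells the difference is at most $2V$, and they lie in the band $|c\cdot x|\le2\eta|x|_2$, whose measure is $O(\eta)$. This proves \eqref{eq:approx}.

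Fix $L$ so that $\kappa V\eta\le\epsilon/8$. Applying \eqref{eq:approx} to $\psi(s)=|s|$ shows that
\begin{equation}\label{eq:fstar}
f_*(x)=\sum_j\alpha_j|c_j\cdot x|\qquad\text{satisfies}\qquad\Lip(f_*-F)\le\epsilon/8 .
\end{equation}

Given $\varphi$ and $a$ as in the theorem, put
\[
\chi(s)=\varphi(a+s)+\varphi(a-s)-2\varphi(a),\qquad \psi(s)=\frac1L\sum_{l=1}^L\eta^l\chi(\eta^{-l}s),\qquad f=f_\psi .
\]
This $f$ has the form \eqref{eq:lure} with $A=0$ and $b=(a,\dots,a)$, and $W,C$ do not depend on $\varphi$ or $a$. The function $\chi'(s)=\varphi'(a+s)-\varphi'(a-s)$ is odd, is bounded by $V$, and has variation at most $V$ on $(0,\infty)$. For $\eta s\le s'\le s$, the intervals $[\eta^{-l}s',\eta^{-l}s]$ do not overlap, which gives \eqref{eq:slow}. By \eqref{eq:Frate} and \eqref{eq:approx}, the linear test holds with rate $16V\epsilon+\epsilon/8\le\lambda$. This proves (a).

\subsection{Growth of Area, and Proof of (b) and (c)}
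\noindent We have $f(rx)/r\to\varkappa f_*(x)$, where $\varkappa$ is the jump of $\varphi'$ at $a$ if $r\to0$, and the jump at $\infty$ if $r\to\infty$. By Lemma \ref{lem:scale}, both (b) and (c) follow from the next lemma.

\begin{lem}
If $|\varkappa|\ge1$, the plant $\varkappa f_*$ has no $\ell_p$-Lipschitz CLM for any $p$.
\end{lem}
\begin{proof}
Suppose it has one, with gain $\gamma$. For $y\in\R^2$, let $\xi_0(y)=(0,y)\in Z$. Apply the disturbance $w_0=\xi_0(y)+\bar w_0$ and $w_t=\bar w_t$ for $t\ge1$, where the vectors $\bar w_t$ do not depend on $y$. Put $\xi_t(y)=x_t-\bar w_t$, so that
\[
\xi_{t+1}(y)=\varkappa f_*(\xi_t(y)+\bar w_t)+Bu_t .
\]
Each $\xi_t$ takes values in $Z$ and is $\gamma$-Lipschitz. By causality, it depends only on $\bar w_0,\dots,\bar w_{t-1}$. We will choose these vectors inductively so that $\area(D\xi_t)\ge2^t$ at some point of differentiability. This contradicts $\area(D\xi_t)\le2\gamma^2$. The case $t=0$ is clear.

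\emph{Choice of the disturbance.} Let $S=D\xi_t(y_0)$ have area at least $2^t$. By \eqref{eq:net}, choose $i$ with $|\det P_iS|\ge\frac12\area(S)$. Put $T=(P_iS)^{-1}$ and $J=ST$. Then $P_iJ=I$ and $\area(J)\le2$. Replacing one row of $P_i$ by an arbitrary functional of norm one shows that both columns of $J$ have norm at most $2$. For $q\in[0,k]^2$ we thus have $|Jq|\le4k$, and so $F(z_i+Jq,1)=\epsilon G(q)$. By \eqref{eq:fstar},
\[
f_*(z_i+Jq,1)=\epsilon G(q)+h(q),\qquad |\partial_1h|,\,|\partial_2h|\le\epsilon/4\quad\text{almost everywhere.}
\]
For $r>0$, let $\xi^r_{t+1}$ be the map produced by the choice $\bar w_t=r(z_i,1)-\xi_t(y_0)$, and define
\[
\zeta_r(q)=\frac{\xi^r_{t+1}(y_0+rTq)-\xi^r_{t+1}(y_0)}{\varkappa r},\qquad q\in[0,k]^2 .
\]
These maps vanish at $0$ and have a common Lipschitz constant. So they converge uniformly to a Lipschitz map $\zeta$ along some sequence $r\to0$. The map $f_*$ is homogeneous, and $(\xi_t(y_0+rTq)-\xi_t(y_0))/r\to Jq$. Therefore $\zeta-\epsilon G-h$ is constant modulo $\ran B$.

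\emph{The limit expands area.} Write $\zeta=(\zeta^e,\zeta^q)$ and $h=(h^e,h^q)$. Then $\zeta^q(q)-\epsilon q-h^q(q)$ is constant, and Lemma \ref{lem:nolift} applies to $(\zeta^e-h^e)/\epsilon$. So on a set of positive measure,
\[
m:=\max\{|\partial_1\zeta^e|_1,|\partial_2\zeta^e|_1\}\ge\epsilon(\Lambda-\tfrac14)>8/\epsilon .
\]
Consider such a point, and suppose the maximum is attained by $\partial_1$; the other case is symmetric. Let $v$ be a sign vector with $v\cdot\partial_1\zeta^e=m$, and let $P(e,q)=(v\cdot e,\,q_2)$. The first row of $PD\zeta$ is $(m,m')$ with $|m'|\le m$. Its second row differs from $(0,\epsilon)$ by at most $\epsilon/4$ in each entry. Hence
\[
\area(D\zeta)\ge\det PD\zeta\ge\tfrac34m\epsilon-\tfrac14m\epsilon>4 .
\]

\emph{Return to a finite scale.} Jacobian determinants of maps with a common Lipschitz constant converge in distributions under uniform convergence. This classical fact follows from $\det D(\phi_1,\phi_2)=\partial_1(\phi_1\partial_2\phi_2)-\partial_2(\phi_1\partial_1\phi_2)$. Suppose that $\area(D\zeta_r)\le4$ almost everywhere, for every $r$. Then $|\det PD\zeta|\le4$ almost everywhere for each $P$ in a countable dense set of maps of norm at most one. This contradicts the previous step.

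So for some $r$ there is a point of differentiability with $\area(D\zeta_r)>4$. Fix the corresponding $\bar w_t$. At the corresponding point $y$,
\[
\area(D\xi_{t+1})=\varkappa^2\,|\det P_iS|\,\area(D\zeta_r)\ge2\area(S)\ge2^{t+1}.
\]
This completes the induction, and with it the proof of Theorem \ref{thm:weights}.
\end{proof}

\end{document}
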